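\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}

\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Maj}{Maj}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}

\title{On Irreversible Local Constraints:\\ Short Two-Query Codes and Private Retrieval near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a code maps $k$ symbols of $\ell$ bits to $n$ symbols of at most $(1+\varepsilon)\ell$ bits, and each message symbol is determined by every pair in some perfect matching of the coordinates. If these local constraints are reversible, then $n\ge 2^{k-1-\varepsilon}$. We show that without reversibility, for every fixed $\varepsilon>0$, there are such codes with both $\ell$ and $\log n$ at most $2^{(\log\log k)^{O(1)}}$. The construction can be composed with itself. For all fixed $1\le T<N$ and $\varepsilon>0$ this gives an $N$-server scheme, perfectly private against $T$ colluding servers, that retrieves one of $k$ records of any length $\ell$ with total communication $(1+\varepsilon)\frac{N}{N-T}\ell+2^{(\log\log k)^{O(1)}}$. The constant $\frac{N}{N-T}$ is known to be optimal.
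\end{abstract}

\section{Introduction}

A local constraint of a code says that one symbol is a function of a few others. It is \emph{reversible} if each of the symbols involved is a function of the rest. Forbes and Yekhanin~\cite{FY} identified reversibility as the main obstacle to extending the structure theory of~\cite{GHSY} to non-linear codes, and proved that it holds in the optimal codes they study. It is natural to ask whether irreversible constraints ever lead to much better codes. We show that they do when every message symbol must have locality two in as many disjoint ways as possible.

Such codes $\Sigma^k\to\Gamma^n$ are the perfectly smooth two-query locally decodable codes~\cite{KT}. Their length is exponential in $k$ if the alphabets are fixed~\cite{KdW}, if the code is linear over a field $\Sigma=\Gamma$~\cite{DS}, or if the ratio $\log|\Gamma|/\log|\Sigma|$ is the smallest possible~\cite{SJldc}. Much shorter codes were found by Dvir and Gopi~\cite{DG}, and recently Ball, Podolskii and Prior~\cite{BPP} reached $\log n=2^{O((\log\log k)^2)}$. In both works, however, a codeword symbol is longer than a message symbol by a factor that is super-polynomial in $\log k$.

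We bring this factor down to $1+\varepsilon$, for any $0<\varepsilon\le1$, while keeping
\[
\log n,\ \log|\Gamma|\ \le\ 2^{O(\varepsilon^{-1}(\log\log k)^{16})}
\]
(Theorem~\ref{thm:code}). Over the same alphabets, reversible constraints force $n\ge2^{k-1-\varepsilon}$ (Theorem~\ref{thm:rev}). Our codes are linear over $\F_2$, with symbols that are long bit strings.

The main consequence concerns private information retrieval (PIR)~\cite{CGKS}. With $N$ servers, any $T$ of which may collude, retrieving one of $k$ records of $\ell$ bits requires a download of at least
\begin{equation}\label{eq:capacity}
\frac{N}{N-T}\left(1-(T/N)^k\right)\ell
\end{equation}
bits~\cite{SJ,SJcol}. For fixed $N$, the limiting download rate $1-T/N$ is attained with queries of $\Theta(k)$ bits. Fosli, Ishai, Kolobov and Wootters~\cite{FIKW} obtain queries of $O(k^{1/d})$ bits at rate $1-dT/N$, as well as high-rate schemes with shorter queries and more servers. We know of no published scheme that approaches~\eqref{eq:capacity} with queries of $o(k)$ bits. For two servers we know of none that combines such queries with any constant rate. We show that for all fixed $1\le T<N$ and $\varepsilon>0$, the total communication can be
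\[
(1+\varepsilon)\frac{N}{N-T}\,\ell+2^{(\log\log k)^{O(1)}}
\]
(Theorem~\ref{thm:pir}). Thus, once the records have quasi-polylogarithmic length, \eqref{eq:capacity} is essentially the whole cost of retrieval, queries included.

We start from the result of~\cite{BPP} that two servers can additively share a record, up to an error with many degrees of freedom per retrieved bit. Our task is to make the errors for different parts of a long record fall into one small space. We do so in two steps. The first uses the Frobenius map to replace an arbitrary error matrix by a Hankel matrix, which gives constant rate. The second places copies of the resulting scheme on the lines of a grid, so that all lines through a point share one error coordinate.

\section{Preliminaries}

\subsection{Notation}

Logarithms are to base two, and $[n]=\{1,\ldots,n\}$. All fields are finite and of characteristic two, so we omit signs. We set $0^0=1$. For $u\in\F_2^m$ and $S\subseteq[m]$, we write $u|_S$ for the restriction of $u$ and $u_S$ for the monomial $\prod_{i\in S}u_i$. The degree of a field-valued function of bits is the degree of its multilinear polynomial. In the constructions, a message of $k$ symbols is regarded as a function $f$ on $\F_2^m$, where $m=\lceil\log k\rceil$ and unused values are zero.

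\subsection{Definitions}

\begin{definition}
A \textbf{two-query code} is a map $\Enc:\Sigma^k\to\Gamma^n$, where $|\Sigma|\ge2$, together with perfect matchings $M_1,\ldots,M_k$ of $[n]$, such that for every $\{a,b\}\in M_i$ the symbols $\Enc(f)_a$ and $\Enc(f)_b$ determine $f_i$. It is \textbf{reversible} if, for every such pair, $f_i$ and either of the two symbols determine the other.
\end{definition}

If a $\delta$ fraction of a codeword is corrupted, reading a random pair of $M_i$ recovers $f_i$ with probability at least $1-2\delta$.

\begin{definition}
A \textbf{view} with index length $m$ and seed length $\lambda$ is a map $\tau$ on $\F_2^m\times\F_2^\lambda$ such that, for a uniform seed $\rho\in\F_2^\lambda$, the distribution of $\tau(x,\rho)$ does not depend on $x$.
\end{definition}

A view has the same set of possible values for every $x$, so its values can be encoded in $\lambda$ bits.

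\begin{definition}
A \textbf{$T$-private $N$-server PIR scheme} consists of queries $\tau_1,\ldots,\tau_N$, which are functions of an index $x$ and a common seed $\rho$, such that any $T$ of them jointly form a view. Server $i$ returns an answer that depends only on the database $f$ and on $\tau_i(x,\rho)$. The answers, $x$ and $\rho$ must always determine $f(x)$.
\end{definition}

\section{Reversible Codes}

We begin with the lower bound that our construction has to evade. Its proof is a doubling argument of the kind used in~\cite{DS,BGT}.

\begin{theorem}\label{thm:rev}
A reversible two-query code $\Sigma^k\to\Gamma^n$ has $\log n\ge k-\log|\Gamma|/\log|\Sigma|$.
\end{theorem}
\begin{proof}
Fix a coordinate $a$. Let $C_j$ be its connected component in the graph $M_1\cup\cdots\cup M_j$, with $C_0=\{a\}$. By reversibility, $\Enc(f)_a$ and $f_1,\ldots,f_j$ determine all codeword symbols in $C_j$.

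Call $j$ \emph{forced} if some pair of $M_j$ lies inside $C_{j-1}$. In that case $f_j$ is determined by $\Enc(f)_a$ and $f_1,\ldots,f_{j-1}$. Hence $f$ is determined by $\Enc(f)_a$ and its unforced symbols, so at most $\log|\Gamma|/\log|\Sigma|$ indices are forced. If $j$ is not forced, then $M_j$ maps $C_{j-1}$ injectively into $C_j\setminus C_{j-1}$, and so $|C_j|\ge2|C_{j-1}|$. The bound follows from $n\ge|C_k|$.
\end{proof}

\section{Irreversible Codes}

Throughout this section, one should think of one server as holding a view and the other as holding its seed. Neither learns anything about $x$.

The first lemma is due to Ball, Podolskii and Prior~\cite{BPP}, who prove identities of this form with better exponents. To keep the paper self-contained we give a short proof of the version we need. It follows their strategy of lowering the degree in a masked index by means of masked words and locally constant polynomials.

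\begin{lemma}\label{lem:base}
For every $m\ge2$ there are a view $\tau$ with index length $m$ and seed length $2^{O(\log^4m)}$, an integer $R=2^{O(\log^3m)}$, and a map $\varphi:\F_2^m\to\F_2^R$ with the following property. For every field $\F$ of characteristic two and every $f:\F_2^m\to\F$, there are an $\F$-valued function $a$ and an $\F^R$-valued function $c$ such that, for all $x$ and $\rho$,
\[
f(x)=a(\tau(x,\rho))+\langle\varphi(x),c(\rho)\rangle.
\]
\end{lemma}
\begin{proof}
By expanding in a basis of $\F$, we may assume that $\F=\F_2$. Let $J=\lceil6\log m\rceil$ and $w=2\lceil J\log m\rceil$. Let $\K_0\subset\K$ be fields of sizes $2^w$ and $2^{2w}$, and fix a set $P\subseteq\K\setminus\K_0$ of size $2^w$.

We first define the view. The seed starts with $\alpha\in\F_2^m$, and the view starts with $u=x+\alpha$. For $B\subseteq[m]$ of size $w$, let $U_B\in\K_0$ be the image of $u|_B$ under a fixed $\F_2$-linear bijection. We now perform $J$ stages. In a stage, for every seed bit $\gamma$ present at its start, every $B$, and every $\sigma\in P$, we append a fresh element $\beta\in\K$ to the seed (as $2w$ bits), and append the word
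\[
\gamma+(U_B+\sigma)\beta
\]
to the view. Since $U_B+\sigma\ne0$, for fixed $x$ the view determines $\alpha$ and then, stage by stage, every $\beta$. The view and the seed have equally many bits, so the view is uniform for every $x$. Each stage multiplies the seed length by at most $1+2w(2m)^w=2^{O(\log^3m)}$, which gives the stated length.

We claim that after $j$ stages, $f(x)$ is the sum of a $\K$-valued function of the view and a $\K$-linear combination of terms $u_S\gamma_I$, where $\gamma_I$ is the product of a set $I$ of seed bits and
\begin{equation}\label{eq:invariant}
|S|\le\max\{4w,(7/8)^jm\},\qquad |I|\le m^{j+1}.
\end{equation}
For $j=0$, expand $f(u+\alpha)$. Now consider a term $u_S\gamma_I$ at the start of stage $j\le J$, so that $|I|\le m^j\le2^{w/2}$. If $|S|\le4w$ we keep the term. Otherwise let $b$ be the largest odd integer with $bw\le|S|$. Then $bw>|S|-2w>|S|/2$. Partition $S$ into sets $B_1,\ldots,B_b$ of size $w$ and a remainder $S_0$.

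The Cauchy matrix $(1/(U+\sigma))_{U\in\K_0,\sigma\in P}$ is invertible, so each $u_{B_r}$ is a $\K$-linear combination of the functions $1/(U_{B_r}+\sigma)$. It therefore suffices to treat
\begin{equation}\label{eq:term}
\frac{u_{S_0}}{z_1\cdots z_b}\,\gamma_I,\qquad\text{where }z_r=U_{B_r}+\sigma_r\text{ and }\sigma_r\in P.
\end{equation}
The view contains a word $\gamma+z_r\beta_{r,\gamma}$ for every $\gamma\in I$ and $r\in[b]$. Let $\Maj$ be the multilinear polynomial over $\F_2$ for the majority of $b$ bits. Then
\begin{equation}\label{eq:public}
\frac{u_{S_0}}{z_1\cdots z_b}\prod_{\gamma\in I}\Maj(\gamma+z_1\beta_{1,\gamma},\ldots,\gamma+z_b\beta_{b,\gamma})
\end{equation}
is a function of the view.

For $\gamma\in\F_2$, the multilinear polynomial $\Maj(\gamma+Z_1,\ldots,\gamma+Z_b)+\gamma$ vanishes at all Boolean points of weight less than $b/2$. So each of its monomials has more than $b/2$ variables. Expanding the product in~\eqref{eq:public} in powers of the $z_r$, we find that \eqref{eq:public} and~\eqref{eq:term} differ by a sum of terms
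\[
c_e\cdot u_{S_0}\prod_{r=1}^bz_r^{e_r-1}.
\]
Here $0\le e_r\le|I|$, more than $b/2$ of the $e_r$ are nonzero, and $c_e$ is a polynomial of degree at most $b|I|\le m^{j+1}$ in the $\gamma$ and $\beta_{r,\gamma}$. As each $\beta_{r,\gamma}$ is a $\K$-linear combination of its bits, the same bound holds for the degree of $c_e$ in the seed bits.

Each factor $z_r^{e_r-1}$ depends on $w$ bits of $u$, and so has degree at most $w$. If $e_r\ne0$, then $e_r-1<2^{w/2}$ has at most $w/2$ binary ones. Every power $z_r^{2^i}$ has degree one in $u$, so in this case the factor has degree at most $w/2$. The total degree in $u$ is thus at most $|S|-bw/4<(7/8)|S|$. This proves~\eqref{eq:invariant}.

After $J$ stages every term has $|S|\le4w$. Substitute $u=x+\alpha$, and let $\varphi(x)$ list the $R\le(m+1)^{4w}$ multilinear monomials in $x$ of degree at most $4w$. This gives the required identity with coefficients in $\K$. Finally, apply to it an $\F_2$-linear map $\K\to\F_2$ that sends $1$ to $1$.
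\end{proof}

Applying Lemma~\ref{lem:base} to each symbol of a long record leaves $R$ error coordinates per symbol. To reduce this number we use the lemma a second time, now with a seed $h$ in the role of the index. The next lemma says that an arbitrary dependence on a field element $y$ can be traded for a linear one. Masking the vector $\varphi$, as we do below, adapts a device used in~\cite{CGKS,BPP} to shorten answers.

\begin{lemma}\label{lem:linearize}
Let $\F$ be a field of characteristic two and let $\lambda\ge2$. There is a map $\pi(y,h,\omega)$, where $y\in\F$, $h\in\F_2^\lambda$, and $\omega$ has at most $|\F|^2\,2^{O(\log^4\lambda)}$ bits, with the following properties.
\begin{enumerate}
\item For uniform $\omega$, the distribution of $\pi(y,h,\omega)$ depends only on $y$.
\item For all $g:\F\to\F$ and $c:\F_2^\lambda\to\F$ there are $\F$-valued functions $a,b,e$ such that, for all $y,h,\omega$,
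\[
g(y)\,c(h)=a(\pi(y,h,\omega))+b(h,\omega)+y\,e(h,\omega).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\tau$, $R$ and $\varphi$ from Lemma~\ref{lem:base} with index length $\lambda$. For each $\sigma\in\F$, the string $\omega$ contains a seed $\rho_\sigma$ for $\tau$ and a vector $r_\sigma\in\F^R$. Let $\pi$ consist of $y$, the value $\tau(h,\rho_y)$, and the pairs
\[
\bigl(\rho_\sigma,\ \varphi(h)+(y+\sigma)r_\sigma\bigr)\qquad\text{for }\sigma\ne y.
\]
For fixed $y$ and $h$ these parts are independent, the pairs are uniform, and the distribution of $\tau(h,\rho_y)$ does not depend on $h$. This proves the first property.

Write $c(h)=a_0(\tau(h,\rho))+\langle\varphi(h),c_0(\rho)\rangle$, and put
\[
s_\sigma=\langle\varphi(h),c_0(\rho_\sigma)\rangle,\qquad e_\sigma=\langle r_\sigma,c_0(\rho_\sigma)\rangle.
\]
These depend only on $(h,\omega)$. From $\pi$ one can compute $o_y=a_0(\tau(h,\rho_y))$, and also $o_\sigma=\langle\varphi(h)+(y+\sigma)r_\sigma,c_0(\rho_\sigma)\rangle$ for each $\sigma\ne y$. For every $\sigma\in\F$ we then have
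\[
o_\sigma=s_\sigma+(y+\sigma)e_\sigma+\mathbf{1}[\sigma=y]\,c(h).
\]
Multiplying by $g(\sigma)$ and summing gives
\[
g(y)c(h)=\sum_\sigma g(\sigma)o_\sigma+\sum_\sigma g(\sigma)(s_\sigma+\sigma e_\sigma)+y\sum_\sigma g(\sigma)e_\sigma.\qedhere
\]
\end{proof}

We apply this with $g$ a Frobenius power. Let $P$ be a polynomial of degree less than $R\le q$ with binary coefficients. The products $P(t)^qt^j$ with $j<R$ involve $R^2$ distinct powers of $t$, which is enough to express any $R\times R$ matrix. The products $P(t)t^j$ involve only $2R-1$. This leaves fewer than two error coordinates per symbol.

\begin{lemma}\label{lem:constant}
For every $m\ge2$ there are a field $\F$ and an integer $R$, with $|\F|,R\le2^{O(\log^3m)}$, and a view $\tau$ with index length $m$ and seed length $2^{O(\log^{16}m)}$, for which the following holds. Let $D=2R-1$. There are vectors $v_1,\ldots,v_D\in\F^R$ and functions $y_1,\ldots,y_D:\F_2^m\to\F$ such that every $f:\F_2^m\to\F^R$ can be written as
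\begin{equation}\label{eq:constant}
f(x)=a(\tau(x,\rho))+b(\rho)+\sum_{\nu=1}^De_\nu(\rho)\,y_\nu(x)\,v_\nu
\end{equation}
for all $x,\rho$, where $a,b$ take values in $\F^R$ and the $e_\nu$ in $\F$.
\end{lemma}
\begin{proof}
Take the view $\tau_0$, the integer $R$ and the map $\varphi$ from Lemma~\ref{lem:base}, and denote the seed of $\tau_0$ by $h$. Let $q$ be the least power of two with $q\ge\max\{R,2\}$, and let $\F$ have $q^2$ elements. Applying Lemma~\ref{lem:base} to each coordinate of $f$ gives
\[
f(x)=a_0(\tau_0(x,h))+C(h)\varphi(x),
\]
where $C(h)\in\F^{R\times R}$. We index rows and columns from $0$ to $R-1$.

For $u\in\F_2^R$ and $t\in\F$, define
\[
P_u(t)=\sum_{i<R}u_it^i,\qquad v(t)=(1,t,\ldots,t^{R-1}).
\]
The exponents $qi+j$ with $0\le i,j<R$ are distinct and less than $|\F|$. By the invertibility of Vandermonde matrices, there are elements $c_t(h)\in\F$ such that $C(h)_{j,i}=\sum_{t\in\F}c_t(h)t^{qi+j}$ for all $i,j$. Since $P_u(t)^q=\sum_iu_it^{qi}$, we get
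\begin{equation}\label{eq:frobenius}
C(h)u=\sum_{t\in\F}c_t(h)\,P_u(t)^q\,v(t)\qquad\text{for all }u\in\F_2^R.
\end{equation}

The new seed $\rho$ consists of $h$, a vector $\psi\in\F_2^R$, and a string $\omega_t$ as in Lemma~\ref{lem:linearize} for each $t\in\F$. Its length is $2^{O(\log^{16}m)}$, because $h$ has $2^{O(\log^4m)}$ bits. The new view $\tau$ consists of
\[
\tau_0(x,h),\qquad u=\varphi(x)+\psi,\qquad \pi(P_u(t),h,\omega_t)\quad\text{for }t\in\F.
\]
For fixed $x$ and $h$, the vector $u$ is uniform, and given $u$ the distribution of the last part depends on nothing else. So the last two parts are independent of $\tau_0(x,h)$, and their distribution does not depend on $x$. Hence $\tau$ is indeed a view.

Now write $C(h)\varphi(x)=C(h)\psi+C(h)u$, and apply Lemma~\ref{lem:linearize} with $g(y)=y^q$ to each summand of~\eqref{eq:frobenius}. We obtain
\[
f(x)=a(\tau(x,\rho))+b'(\rho)+\sum_{t\in\F}e'_t(\rho)\,P_u(t)\,v(t).
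\]
As $P_u=P_{\varphi(x)}+P_\psi$, we may replace $P_u$ by $P_{\varphi(x)}$ after changing $b'$ to another function $b$ of the seed. The entries of $P_{\varphi(x)}(t)v(t)$ are polynomials in $t$ of degree less than $D$. Fix distinct $t_1,\ldots,t_D\in\F$, and let $\kappa_1,\ldots,\kappa_D$ be their Lagrange interpolation polynomials. Then~\eqref{eq:constant} holds with
\[
y_\nu(x)=P_{\varphi(x)}(t_\nu),\qquad v_\nu=v(t_\nu),\qquad e_\nu=\sum_{t\in\F}\kappa_\nu(t)e'_t.\qedhere
\]
\end{proof}

In~\eqref{eq:constant}, each error coordinate is multiplied by a single symbol $y_\nu(x)$ from a small field. We can therefore afford to guess several of these symbols, and to arrange that wrong guesses cancel between the two servers. This lets $L$ parts of a record share each error coordinate. The pattern of sharing resembles that of coded caching~\cite{MN}.

\begin{lemma}\label{lem:grid}
For all $m,L\ge2$ there are integers $\ell_0=2^{O(L\log^3m)}$ and $d\le2\ell_0/L$, matrices $\Phi(x)\in\F_2^{\ell_0\times d}$ for $x\in\F_2^m$, and views $\tau_1,\tau_2$ with a common seed of length $2^{O(L\log^{16}m)}$, with the following property. Let $\Dec_x(z,e)=z+\Phi(x)e$. For every $f:\F_2^m\to\F_2^{\ell_0}$ there is a function $A$ with values in $\F_2^{\ell_0}\times\F_2^d$ such that, for all $x$ and all seeds,
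\begin{equation}\label{eq:grid}
\Dec_x\bigl(A(\tau_1)+A(\tau_2)\bigr)=f(x).
\end{equation}
\end{lemma}
\begin{proof}
We use the objects of Lemma~\ref{lem:constant}. A \emph{line} $\Lambda$ of the grid $[D]^L$ is specified by a direction $j\in[L]$ and values $(p_i)_{i\ne j}$, and consists of the $D$ points with these coordinates. Let $\Lambda(p,i)$ be the line through $p$ in direction $i$.

We identify $\F_2^{\ell_0}$ with a direct sum of copies of $\F^R$, one for each of the $LD^{L-1}$ lines. Write $[v]_\Lambda$ for the vector $v$ placed in summand $\Lambda$, so that $f=\sum_\Lambda[f_\Lambda]_\Lambda$. We identify $\F_2^d$ with the $\F$-space that has one basis vector $\delta_p$ for each point $p$. Thus $d/\ell_0=D/(RL)<2/L$. Define the $\F$-linear map $\Phi(x)$ by
\[
\Phi(x)\delta_p=\sum_{i=1}^Ly_{p_i}(x)E_{p,i},\qquad\text{where }E_{p,i}=[v_{p_i}]_{\Lambda(p,i)}.
\]

An \emph{instance} is a line $\Lambda$, with direction $j$ and fixed coordinates $(p_i)_{i\ne j}$, together with a tuple $(g_i)_{i\ne j}\in\F^{L-1}$. It is \emph{active} if $g_i=y_{p_i}(x)$ for all $i\ne j$. Each line has exactly one active instance.

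For each instance, the common seed contains a bit $\theta$ and a seed $\rho$ for the view $\tau$ of Lemma~\ref{lem:constant}. There are $LD^{L-1}|\F|^{L-1}$ instances, which gives the stated length. Put $W_0=(0,\tau(x,\rho))$ and $W_1=(1,\rho)$. The entry of $\tau_1$ for this instance is $W_\theta$. The entry of $\tau_2$ is $W_{1-\theta}$ if the instance is active, and $W_\theta$ otherwise. In each of $\tau_1$ and $\tau_2$ the entries are independent, and every entry is a uniform choice between $W_0$ and $W_1$, made independently of $\rho$. So both are views.

We define $A$ as a sum of contributions, one from each instance. Let $a,b,e_\nu$ satisfy~\eqref{eq:constant} for $f_\Lambda$. An entry $(0,\tau)$ contributes $([a(\tau)]_\Lambda,0)$, and an entry $(1,\rho)$ contributes
\[
\Bigl([b(\rho)]_\Lambda+\sum_{p\in\Lambda}e_{p_j}(\rho)\sum_{i\ne j}g_iE_{p,i},\ \ \sum_{p\in\Lambda}e_{p_j}(\rho)\,\delta_p\Bigr).
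\]
In $A(\tau_1)+A(\tau_2)$ the contributions of an inactive instance cancel. An active instance contributes one vector of each kind, and $\Dec_x$ maps their sum to
\[
[a(\tau)+b(\rho)]_\Lambda+\sum_{p\in\Lambda}e_{p_j}(\rho)\Bigl(\sum_{i\ne j}g_iE_{p,i}+\sum_{i=1}^Ly_{p_i}(x)E_{p,i}\Bigr).
\]
Because the instance is active, the terms with $i\ne j$ cancel. What remains is
\[
\Bigl[a(\tau)+b(\rho)+\sum_{\nu=1}^De_\nu(\rho)y_\nu(x)v_\nu\Bigr]_\Lambda=[f_\Lambda(x)]_\Lambda.
\]
Summing over the lines gives~\eqref{eq:grid}.
\end{proof}

\begin{theorem}\label{thm:code}
For all $k\ge16$ and $0<\varepsilon\le1$ there are $\ell,\ell',n$ and an $\F_2$-linear two-query code $(\F_2^\ell)^k\to(\F_2^{\ell'})^n$ with
\[
\ell'\le(1+\varepsilon)\ell\qquad\text{and}\qquad\ell,\ \log n\le2^{O(\varepsilon^{-1}(\log\log k)^{16})}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:grid} with $L=\lceil2/\varepsilon\rceil$, and take $\ell=\ell_0$ and $\ell'=\ell_0+d$. Equation~\eqref{eq:grid} is linear in the pair $(f,A)$, so we may choose $A$ for a basis of messages and extend linearly.

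The coordinates of the code are the pairs $(j,\rho)$, where $j\in\{1,2\}$ and $\rho$ is a seed. Coordinate $(j,\rho)$ holds $A(\tau_j(0,\rho))$. Fix $x$. As $\tau_j$ is a view, there is a permutation $\pi_j$ of the seeds with $\tau_j(x,\rho)=\tau_j(0,\pi_j(\rho))$ for all $\rho$. The pairs $\{(1,\pi_1(\rho)),(2,\pi_2(\rho))\}$ form a perfect matching, and each of them determines $f(x)$ by~\eqref{eq:grid}.
\end{proof}

The kernel of $\Dec_x$ has dimension $d\le\varepsilon\ell$. So in this code, $f(x)$ and one symbol of a pair determine the other symbol up to $\varepsilon\ell$ bits. By Theorem~\ref{thm:rev}, a code that left no such freedom would have exponential length.

\section{Private Information Retrieval}

The queries of Lemma~\ref{lem:grid} are short enough to serve as indices in a further application of the same lemma. We use this to pass from two servers to any fixed number.

\begin{definition}
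An \textbf{$s$-party sharing} of records of length $\ell$, with answer length $\ell'$, consists of maps $\tau_1,\ldots,\tau_s$ of $(x,\rho)$, any $s-1$ of which jointly form a view, and decoders $\Dec_{x,\rho}:\F_2^{\ell'}\to\F_2^\ell$. We require that for every $f:\F_2^m\to\F_2^\ell$ there be $\F_2^{\ell'}$-valued functions $A_1,\ldots,A_s$ such that, for all $x,\rho$,
\[
\Dec_{x,\rho}\bigl(A_1(\tau_1)+\cdots+A_s(\tau_s)\bigr)=f(x).
\]
\end{definition}

\begin{lemma}\label{lem:sharing}
For every $s\ge2$ there is a constant $c_s$ such that the following holds for all $m,L\ge2$ and $\ell\ge1$. Let $Q_s=2^{(L\log m)^{c_s}}$. There is an $s$-party sharing of records of length $\ell$ with index length $m$, seed length at most $Q_s$, and answer length at most $(1+2/L)^{s-1}\ell+Q_s$.
\end{lemma}
\begin{proof}
For $s=2$, pad the records to a multiple of $\ell_0$ bits and apply Lemma~\ref{lem:grid} to each block, using the same views for all blocks. The answer length is at most $(1+2/L)\ell+2\ell_0$. The decoders of this sharing are linear. They also have a common right inverse $\iota$, which pads a record with zeros.

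Suppose we have an $s$-party sharing with seed length $\lambda\le Q_s$ and answer length $\ell'$. Encode the values of $\tau_s$ in $\lambda$ bits, and regard $A_s$ as a database of records of length $\ell'$ with index length $\lambda$. Replace party $s$ by two parties that run the two-party sharing for this database, with index $\tau_s(x,\rho)$ and a fresh seed. Each party $j<s$ now answers $\iota(A_j(\tau_j))$. By linearity, the two-party decoder maps the sum of all $s+1$ answers to $\sum_{j\le s}A_j(\tau_j)$. The old decoder then gives $f(x)$.

We now check that any $s$ of the new queries form a view. If one of the two new parties is left out, the query of the other has the same distribution for all values of $x$ and the old seed. It is thus independent of the view $(\tau_1,\ldots,\tau_{s-1})$. If a party $j<s$ is left out, the remaining queries are a function of the view $(\tau_i)_{i\le s,\,i\ne j}$ and the fresh seed.

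The new seed length is $\lambda+2^{O(L\log^{16}\lambda)}$, and the new answer length is at most $(1+2/L)\ell'+2^{O(L\log^3\lambda)}$. Since $\log\lambda\le(L\log m)^{c_s}$ and $L\log m\ge2$, both required bounds hold for a suitable $c_{s+1}$.
\end{proof}

Only the sum of the answers is needed for decoding. We can therefore finish with the known conversion from replicated to polynomial sharing~\cite{CDI}, which was used for download rate in~\cite{FIKW}.

\begin{theorem}\label{thm:pir}
For all $1\le T<N$ there is a constant $c$ such that the following holds for all $k\ge16$, $\ell\ge1$ and $0<\varepsilon\le1$. Let $Q=2^{(\varepsilon^{-1}\log\log k)^c}$. There is a $T$-private $N$-server PIR scheme for $k$ records of $\ell$ bits in which each query has at most $Q$ bits and each answer has at most
\[
\frac{(1+\varepsilon)\,\ell}{N-T}+Q
\]
bits.
\end{theorem}
\begin{proof}
Let $s=\binom NT$ and $L=\lceil4s/\varepsilon\rceil$, so that $(1+2/L)^{s-1}\le e^{\varepsilon/2}\le1+\varepsilon$. Take the sharing of Lemma~\ref{lem:sharing}, whose answer length is $\ell'\le(1+\varepsilon)\ell+Q_s$. Index its parties by the subsets $S\subseteq[N]$ of size $T$.

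Server $i$ receives $\tau_S$ for all $S$ with $i\notin S$. The servers in a coalition $S$ do not see $\tau_S$, so the scheme is $T$-private. In particular, each server's query is a view, and can be sent in at most $Q_s$ bits.

Let $\F$ be a field of size $2^{\lceil\log N\rceil}$, with distinct elements $\xi_1,\ldots,\xi_N$. After padding, regard $A_S(\tau_S)$ as a list of $N-T$ vectors over $\F$ of equal length. There is a unique vector-valued polynomial $G_S$ of degree less than $N$ that has these vectors as its coefficients of degrees $T,\ldots,N-1$ and vanishes at $\xi_i$ for all $i\in S$. Server $i$ returns
\[
\sum_{S:\,i\notin S}G_S(\xi_i)=\sum_SG_S(\xi_i),
\]
which takes at most $\ell'/(N-T)+\lceil\log N\rceil$ bits. The client interpolates $\sum_SG_S$, reads $\sum_SA_S(\tau_S)$ from its top $N-T$ coefficients, and decodes $f(x)$.

Finally, $L\log m=O(s\,\varepsilon^{-1}\log\log k)$ and $\varepsilon^{-1}\log\log k\ge2$. Hence $Q_s+\lceil\log N\rceil\le Q$ for a constant $c$ depending only on $N$ and $T$.
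\end{proof}

By~\eqref{eq:capacity}, the coefficient $1/(N-T)$ cannot be lowered as $k\to\infty$. We have not optimized the exponents of $\log\log k$, and our construction does not give polylogarithmic queries.

\end{document}
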